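\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[only,llbracket,rrbracket]{stmaryrd}

\newcommand{\pos}[1]{\langle #1 \rangle}
\newcommand{\Scott}[1]{{\llbracket{#1}\rrbracket}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ML}{\mathbf{ML}}
\newcommand{\muML}{\mu\mathbf{ML}}
\newcommand{\PDL}{\mathbf{PDL}}
\newcommand{\at}[1]{\mathsf{#1}}
\newcommand{\Ub}{\bar U}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{A Converse of the Reduction Theorem for Linear-Size Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
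\maketitle

\begin{abstract}
Product update with a finite event model enlarges a model by at most a constant factor, and its dynamic modalities can be eliminated from both modal logic and the modal $\mu$-calculus.
This paper proves a converse.
We consider arbitrary operations on the class of all finite Kripke models, with finitely many agents, that read and change finitely many atoms and copy the other atoms along a map from new worlds to old ones.
No definability, computability, or functoriality is assumed.
We show that such an operation of linear size increase admits reduction in both logics if and only if it is equivalent to product update with a finite event model whose arrows carry star-free programs.
If the map is monotone (perfect recall), an ordinary event model with factual change suffices.
If either logic is omitted, or the constant factor is replaced by an unbounded one growing however slowly, there are continuum many counterexamples.
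\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Dynamic epistemic logic} (DEL) rests on a construction and a theorem.
The construction is the product update of Baltag, Moss, and Solecki \cite{bms98}.
The theorem is reduction: what holds after an update can be expressed, by a static formula, in the model before it.
Reduction holds for basic modal logic, and it holds for the modal $\mu$-calculus \cite{bi08}.
It is also the usual route to completeness when a new kind of update is proposed.
One would therefore like to know which updates admit it.

Kishida \cite{kis17} gave a setting in which this can be asked without reference to any syntax for updates.
In his account the essential datum of an update is the projection $p_X$ from the new model to the old one.
Atoms are pulled back along $p_X$, and so is the whole first-order structure of a Kripke sheaf.
He suggested that this structural view might lead to a characterization of the updates that admit reduction.

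The aim of this paper is to give that characterization for updates of linear size.
We let an update $U$ be any assignment, to each finite Kripke model $X$, of a model $UX$ with a set of actual outcomes and a function $p_X : UX \to X$.
It reads and changes finitely many atoms, as a finite event model does, and the remaining atoms are pulled back along $p_X$.
Suppose that $|UX| = O(|X|)$, and that modal logic and the $\mu$-calculus are each closed under the modality $\pos{U}$.
We prove that $U$ is then, up to bisimulation over $X$, the product update with one finite event model whose arrows carry star-free programs.
If every $p_X$ is monotone, the event model can be taken to be an ordinary one, with factual change (Theorem~\ref{thm:main}).

The hypotheses do not say that $U$ has a finite description.
They do not ask that the reduct of a formula be computable from it, or be built from the reducts of its parts, and they include no ``no miracles'' condition.
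The events, their preconditions, and the usual compositional reduction axioms are all recovered in the proof.
None of the three hypotheses can be dropped.
For instance, continuum many inequivalent linear updates admit reduction in both modal logic and propositional dynamic logic ($\PDL$), whereas there are only countably many finite event models.

Section~\ref{sec:updates} will set up the notions and state the main theorem.
In Section~\ref{sec:shape} we will use symmetries of models to determine the shape of a reducible update on trees.
Section~\ref{sec:events} will extract a finite event model from the reduct of a single fixed-point formula.
Section~\ref{sec:applications} will give applications, including one to first-order DEL, and the counterexamples.
Section~\ref{sec:connections} will compare the result with earlier ones, and Section~\ref{sec:conclusion} will list what remains open.

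As in \cite{kis17}, known results are displayed as ``Facts'', with their sources in footnotes.
``Theorems'' and ``Corollaries'' are proved here.

\section{A Structural Look at Updates}\label{sec:updates}

This preliminary section defines updates and reduction, and collects what we need about trees.

We fix a finite nonempty set $A$ of agents, a finite set $P$ of atoms, and a countably infinite set of further, \emph{auxiliary} atoms.
A \emph{model} is a finite Kripke model, with arbitrary relations $\to_a$ ($a \in A$), that interprets the atoms in $P$.
A \emph{valuation} on it interprets the auxiliary atoms.
The languages $\ML$ of modal logic, $\PDL$, and $\muML$ of the $\mu$-calculus have both kinds of atoms.%
\footnote{See \cite{brv01} for modal logic and \cite{bs07} for the $\mu$-calculus. We freely use simultaneous fixed points, which are expressible in $\muML$, as well as the decidability and finite model property of $\muML$.}
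We write $\Diamond \varphi$ for $\bigvee_a \Diamond_a \varphi$, $\Diamond^{\leqslant n} \varphi$ for $\bigvee_{i \leqslant n} \Diamond^i \varphi$, and $\Diamond^\ast \varphi$ for $\mu Z . \varphi \vee \Diamond Z$.

\subsection{Models over a Model}

\begin{definition}\label{def:update}
A \emph{model over $X$} is a (possibly empty) model $Y$ with a function $p : Y \to X$ and a set $D \subseteq Y$ of \emph{designated} points.
An \emph{update} $U$ is any assignment of a model $(UX, p_X, D_X)$ over $X$ to each model $X$.
Given a valuation on $X$, we put $\Scott{\at{q}}_{UX} = {p_X}^{-1} \Scott{\at{q}}_X$ for auxiliary $\at{q}$, and
\[
\Scott{\pos{U} \varphi}_X = p_X(D_X \cap \Scott{\varphi}_{UX}) .
\]
We say that $U$
\begin{itemize}
\item \emph{reduces} a language $L$ if each $\varphi \in L$ has a ``reduct'' $\varphi' \in L$ such that $\Scott{\pos{U} \varphi}_X = \Scott{\varphi'}_X$ for all $X$ and all valuations;
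\item is \emph{linear} if there is $k$ such that $|UX| \leqslant k |X|$ for all $X$;
\item has \emph{perfect recall} if every $p_X$ is monotone, i.e.\ $u \to_a v$ implies $p_X(u) \to_a p_X(v)$.
\end{itemize}
\end{definition}

Note that $U$ does not see the auxiliary atoms, but reduction is required of formulas containing them.
The map $p_X$ need not preserve the atoms in $P$, so factual change is allowed.

A point $u$ lies \emph{over} $p(u)$.
It is \emph{reachable} if a path, possibly empty, leads to it from a designated point.
A \emph{bisimulation over $X$} is a bisimulation that relates only points lying over the same world, and $u \sim_X u'$ means that one such relates $u$ to $u'$.
For sets of points, $S \simeq_X S'$ means that each member of either is $\sim_X$ to a member of the other.
For models over $X$, $Y \simeq_X Y'$ means that this holds of their designated sets.
Updates $U$ and $U'$ are \emph{equivalent} if $UX \simeq_X U'X$ for all $X$.
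Given $f : X' \to X$, we also regard a model over $X'$ as a model over $X$, by composing with $f$.

\begin{fact}\label{fact:hm}
Let $Y$ and $Y'$ be models over $X$.
Points related by $\sim_X$ satisfy the same formulas of $\muML$ under every valuation on $X$.
If a valuation gives each world of $X$ a \emph{name}, i.e.\ an atom true just there, then each $\sim_X$-class of the disjoint union of $Y$ and $Y'$ is defined in it by a modal formula.%
\footnote{This is bisimulation invariance and the Hennessy--Milner theorem, applied to finite models; see \cite{brv01,bs07}.}
\end{fact}

Hence $S \simeq_X S'$ iff, under all valuations, $S$ and $S'$ meet $\Scott{\varphi}$ for the same modal $\varphi$.
In particular, $U$ and $U'$ are equivalent iff $\pos{U} \varphi \equiv \pos{U'} \varphi$ for all modal $\varphi$.

\subsection{Product Update and the Main Theorem}

A \emph{star-free program} is built from agents $a$ and tests $?\varphi$, with $\varphi$ a modal formula over $P$, by composition and finite union.
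It denotes a relation on each model in the usual way.

\begin{definition}
A \emph{programmed event model} is a finite set $E$ with a subset $E_0$, modal formulas $\Pre(e)$ over $P$, sets $\Post(e) \subseteq P$, and star-free programs $\alpha_a(e, e')$.
Its \emph{product update} is
\begin{gather*}
X \otimes E = \{\, (x, e) \mid x \in \Scott{\Pre(e)}_X \,\} , \\
(x, e) \to_a (y, e') \iff \alpha_a(e, e') \text{ relates } x \text{ to } y .
\end{gather*}
The point $(x, e)$ lies over $x$, satisfies just the atoms $\Post(e)$ of $P$, and is designated iff $e \in E_0$.
The event model is \emph{ordinary} if each $\alpha_a(e, e')$ is either $a$, written $e \to_a e'$, or $?\bot$.
\end{definition}

The ordinary event models are the finite multi-pointed ones of \cite{bms98}, with the factual change of \cite{bek06}.
(Postconditions given by formulas, including the one that changes nothing, are brought into the above form by splitting events.)
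Programs on the arrows go back to \cite{bl07,gsl12}; they allow an update to add arrows as well as delete them.

\begin{fact}\label{fact:reduction}
Product update with a programmed event model is linear, and reduces $\ML$, $\PDL$, and $\muML$.
It still reduces $\muML$ if preconditions are taken from $\muML$.%
\footnote{See \cite{bms98,bek06,bi08}, and \cite{gsl12} for programs. Writing $\pos{e}$ for the modality with $E_0 = \{ e \}$, the only clause affected by programs is $\pos{e} \Diamond_a \varphi \equiv \Pre(e) \wedge \bigvee_{e'} \pos{\alpha_a(e, e')} \pos{e'} \varphi$. A fixed point $\mu Z . \varphi$ becomes the least solution of the system $Z_e = \pos{e} \varphi$, in which $\pos{e'} Z$ is read as $\Pre(e') \wedge Z_{e'}$.}
\end{fact}

Our main result is the converse.

\begin{theorem}\label{thm:main}
A linear update reduces both $\ML$ and $\muML$ if and only if it is equivalent to product update with a programmed event model.
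If it moreover has perfect recall, the event model can be taken to be ordinary.
\end{theorem}

The ``if'' part follows from Facts~\ref{fact:hm} and~\ref{fact:reduction}.
Sections~\ref{sec:shape} and~\ref{sec:events} prove the rest.

\subsection{Types of Trees}

A \emph{tree} is a model generated by a root that has no incoming arrow, in which every other node has exactly one incoming arrow, for exactly one agent.
We write $t_x$ for the subtree of $t$ at $x$, and $x \leqslant y$ for $y \in t_x$.
The \emph{$b$-subtrees} of $t$ are the $t_y$ with $y$ a $b$-successor of the root.
An \emph{expansion} of $t$ is a tree $t'$ with a bounded morphism $f : t' \to t$ that preserves the root.
Such an $f$ preserves depth, and paths lift along it.

The following notions make sense for trees over any finite set of atoms.
A \emph{typing} is a map $\tp$ from trees to a finite set of ``types'' such that $\tp(t)$ is determined by the \emph{profile}
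\[
\pr(t) = (\text{the atoms true at the root}, \ \{\, (b, \tp(s)) \mid s \text{ is a $b$-subtree of } t \,\}) .
\]
So the type of a tree is unchanged when a subtree is replaced by one of the same type.
A set of trees is \emph{regular} if some typing decides membership in it.
Finitely many regular sets can be decided by one typing, by taking a product.

\begin{fact}\label{fact:types}
\begin{enumerate}
\item[(i)] The trees whose roots satisfy a given formula of $\muML$ form a regular set.
\item[(ii)] Let $\tp$ be a typing for trees over a disjoint union $R_0 \cup R$ of sets of atoms.
By an \emph{$R$-expansion} of a tree over $R_0$ we mean an expansion with any interpretation of $R$.
Then $t \mapsto \{\, \pr(t') \mid t' \text{ is an $R$-expansion of } t \,\}$ is a typing.%
\footnote{For (i), put the formula in guarded form \cite{koz83}, and take as the type of a tree the set of formulas in the Fischer--Ladner closure that hold at its root. Part (ii) is the finite-tree case of the construction behind bisimulation quantifiers \cite{dh00}. Indeed, a profile $(\pi, \Theta)$ belongs to the displayed set iff $\pi$ agrees with the root of $t$ on $R_0$; for each $(b, \tau) \in \Theta$, some $b$-subtree of $t$ has an $R$-expansion of type $\tau$; and each $b$-subtree has an $R$-expansion of some type $\tau$ with $(b, \tau) \in \Theta$.}
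\end{enumerate}
\end{fact}

\section{The Shape of a Reducible Update}\label{sec:shape}

Throughout this section and the next, $U$ is an update that reduces $\ML$ and $\muML$, and $k$ is a positive integer with $|UX| \leqslant k |X|$ for all $X$.

Although $U$ is not assumed to act on maps, reduction makes it do so up to bisimulation.
Let $f : X' \to X$ be a bounded morphism, and pull a valuation on $X$ back to $X'$.
Reducts are invariant under $f$, so $\pos{U} \varphi$ holds at $x'$ iff it holds at $f(x')$.
By Fact~\ref{fact:hm},
\begin{equation}\label{eq:invariance}
D_{X'} \cap {p_{X'}}^{-1}(x') \ \simeq_X \ D_X \cap {p_X}^{-1}(f(x')) .
\end{equation}
It follows that every point accessible by a path from one side is $\sim_X$ to a point accessible by a path from the other.

For a tree $t$, take the submodel of $Ut$ generated by the designated points over the root, keep only these as designated, and divide by $\sim_t$.
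We write $\Ub t$ for the resulting model over $t$.
It determines the truth of each $\pos{U} \varphi$ at the root, and \eqref{eq:invariance} gives $\Ub t' \simeq_t \Ub t$ for every expansion $t'$ of $t$.

\subsection{Fibers and Arrows}

We first show that the fibers of $\Ub t$ are small, and that its arrows are short and never point backward or sideways.

\begin{theorem}\label{thm:shape}
\begin{enumerate}
\item[(i)] The reachable points of $UX$ over any one world fall into at most $k$ classes of $\sim_X$.
Hence $\Ub t$ has at most $k$ points over each node.
\item[(ii)] If $u \to_a v$ in $\Ub t$, then $p(u) \leqslant p(v)$.
\item[(iii)] There is a number $J$, independent of $t$, such that in \textup{(ii)} the distance from $p(u)$ to $p(v)$ is at most $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose there are $N$ such classes over $x$.
Form $X'$ by replacing $x$ with $n$ copies, and let $f : X' \to X$ identify them.
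Atoms are pulled back along $f$, and $y \to_a z$ holds in $X'$ iff $f(y) \to_a f(z)$.
Then $f$ is a surjective bounded morphism.
By \eqref{eq:invariance}, each of the $N$ classes is represented by a reachable point $u$ of $UX'$ over some copy of $x$.

Any permutation $\sigma$ of the copies is an automorphism of $X'$.
Applying \eqref{eq:invariance} to $\sigma$, we get a bisimulation over $X'$ from $(UX', \sigma \circ p_{X'})$ to $(UX', p_{X'})$ that relates $u$ to a reachable point over $\sigma(p_{X'}(u))$.
Since $f \circ \sigma = f$, this is a bisimulation of $UX'$ with itself over $X$.
So each of the $N$ classes is represented over every copy.
Thus $nN \leqslant k(|X| + n)$ for all $n$, and $N \leqslant k$.

(ii) Let $x = p(u)$ and $y = p(v)$, and suppose $y \notin t_x$.
Form $X$ from $k + 1$ copies of $t$ by identifying their copies of $t_x$.
The inclusions $f_0, \ldots, f_k : t \to X$ are bounded morphisms.
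By \eqref{eq:invariance} for $f_i$, there is a reachable $u_i \in UX$ over $x$ that is bisimilar over $X$ to $u$, where $\Ub t$ lies over $X$ via $f_i$.
Then $u_i$ has a successor over $f_i(y)$.
It has none over $f_j(y)$ for $j \neq i$, since that world is outside the image of $f_i$.
So $u_0, \ldots, u_k$ lie in distinct classes, contradicting (i).

(iii) Take auxiliary atoms $\at{src}$ and $\at{tgt}$, and let $\rho$ be a reduct of $\Diamond^\ast(\at{src} \wedge \Diamond \at{tgt})$.
Let $J$ be the number of types in a typing that decides $\rho$.
Suppose that an arrow of $\Ub t$ goes from a point over $x$ to a point over $y$, at a distance greater than $J$.
Make $\at{src}$ true just at $x$ and $\at{tgt}$ just at $y$, so that $\rho$ holds at the root.

There are nodes $x < z < z' \leqslant y$ with $\tp(t_z) = \tp(t_{z'})$.
By repeatedly replacing $t_{z'}$ with $t_z$, we get trees $t'$ that satisfy $\rho$, have a unique $\at{src}$-node at the original depth $h$, and have a unique $\at{tgt}$-node at an arbitrarily large depth.
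In $\Ub t'$, take a shortest path from a designated point to a point satisfying $\at{src} \wedge \Diamond \at{tgt}$.
By (ii) it lies over the $h + 1$ nodes leading to the $\at{src}$-node, so by (i) its length is at most $k(h + 1)$.
Hence all the trees $t'$ satisfy $\pos{U} \varphi$ for the one modal formula $\varphi = \Diamond^{\leqslant k(h + 1)}(\at{src} \wedge \Diamond \at{tgt})$.

Choose $t'$ whose $\at{tgt}$-node is deeper than the modal depth of a modal reduct of $\varphi$.
Then $\pos{U} \varphi$ remains true at the root when $\at{tgt}$ is made false everywhere, which is absurd.
\end{proof}

\subsection{Pullbacks along Expansions}

Let $Y$ be a model over $t$ whose arrows satisfy Theorem~\ref{thm:shape}(ii), and let $f : t' \to t$ be an expansion.
The \emph{pullback} $f^\ast Y$ has the points $(x, u)$ with $f(x) = p(u)$, and the arrows
\[
(x, u) \to_a (y, v) \iff x \leqslant y \text{ and } u \to_a v .
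\]
The point $(x, u)$ lies over $x$, and takes its atoms and its designation from $u$.
When $p$ is monotone, this is the pullback of Kripke frames used in \cite{kis17}.
Since paths lift along $f$, the projection $f^\ast Y \to Y$ is a bounded morphism, and $f^\ast Y \simeq_t Y$.
Also, $Y \simeq_t Y'$ implies $f^\ast Y \simeq_{t'} f^\ast Y'$, by relating $(x, u)$ to $(x, u')$ whenever $u \sim_t u'$.

By \eqref{eq:invariance}, $\Ub t'$ and $\Ub t$ agree over $t$.
This leaves open whether $U$ treats two copies of the same subtree differently.
The bound on fibers shows that it cannot.

\begin{theorem}\label{thm:pullback}
$\Ub t' \simeq_{t'} f^\ast \Ub t$ for every expansion $f : t' \to t$.
\end{theorem}

\begin{proof}
Take a prime $n > \max(k, |t'|)$.
Let $s$ be the tree whose nodes are the tuples $(x, i_1, \ldots, i_d)$, where $x \in t$ has depth $d$ and $i_1, \ldots, i_d \in \mathbb{Z}/n$.
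Its arrows are $(x, i_1, \ldots, i_d) \to_b (y, i_1, \ldots, i_d, i)$ for $x \to_b y$, and its atoms are those of $t$.
The projection $g : s \to t$ is an expansion.
We first prove the theorem for $g$.
Write $Y = \Ub s$.

For a node $z \in s$ of depth $d$, let $\sigma_z$ be the automorphism of $s$ that adds $1$ to the index $i_{d + 1}$ of every proper descendant of $z$.
By \eqref{eq:invariance}, $(Y, \sigma_z \circ p) \simeq_s (Y, p)$.
On each side all points are reachable and no two are bisimilar over $s$.
So bisimilarity between the two sides is an automorphism $\hat\sigma_z$ of $Y$ with $p \circ \hat\sigma_z = \sigma_z \circ p$.
Its $n$th power is a bisimulation over $s$, and is therefore the identity.
A permutation of fewer than $n$ points whose order divides the prime $n$ is trivial.
Hence $\hat\sigma_z$ fixes every point that lies over a node fixed by $\sigma_z$.
Moreover $\hat\sigma_z(v) \sim_t v$ for all $v$, since $g \circ \sigma_z = g$.

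The maps $\sigma_z$ with $z \geqslant x$ fix $x$.
Composites of them carry any descendant of $x$ to any other descendant with the same image under $g$.
Therefore:
\begin{equation}\label{eq:uniform}
\parbox{0.82\textwidth}{If $u \to_a v$ in $Y$, $p(u) \leqslant y$, and $g(y) = g(p(v))$, then $u \to_a v'$ for some $v'$ over $y$ with $v' \sim_t v$.}
\end{equation}
Now relate $u \in Y$ to $(p(u), w) \in g^\ast \Ub t$ whenever $u \sim_t w$.
The forth condition holds by Theorem~\ref{thm:shape}(ii).
For the back condition, let $(p(u), w) \to_a (y, w')$.
Then $u \to_a v$ for some $v \sim_t w'$, and \eqref{eq:uniform} lets us take $v$ over $y$.
The designated points are matched by \eqref{eq:invariance}.
Thus $\Ub s \simeq_s g^\ast \Ub t$.

Finally, $g = f \circ h$ for an expansion $h : s \to t'$.
Indeed, given $h(z)$ and a child $y$ of $g(z)$, map the $n$ children of $z$ over $y$ onto the children of $h(z)$ over $y$.
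Then
\[
\Ub t' \simeq_{t'} \Ub s \simeq_{t'} g^\ast \Ub t \cong h^\ast f^\ast \Ub t \simeq_{t'} f^\ast \Ub t . \qedhere
\]
\end{proof}

\section{From Reduction to Event Models}\label{sec:events}

By Theorem~\ref{thm:shape}, $\Ub t$ can be written down on $t$ itself, with a bounded amount of information at each node.
We will show in Subsection~\ref{sec:test} that the correct ways of doing so form a regular set.
Subsection~\ref{sec:transducers} turns this set into a finite device with regular preconditions, and Subsection~\ref{sec:modal} makes the preconditions modal.

\subsection{A Universal Test}\label{sec:test}

Call a model over a tree \emph{$K$-small} if it has at most $K$ points over each node and its arrows satisfy (ii) and (iii) of Theorem~\ref{thm:shape}.
Fact~\ref{fact:hm} separates its points by formulas that grow with the tree.
We need one formula that serves for all trees.
The idea is to store the separating formulas in the valuation, and to let a fixed point interpret them.

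\begin{theorem}\label{thm:test}
For each $K$ there is $\theta \in \muML$ with the following property.
If $Y$ is a $K$-small model over a tree $t$ and $u \in Y$ lies over the root, then, under some valuation on $t$, the points over the root that satisfy $\theta$ are exactly those $\sim_t$ to $u$.
\end{theorem}

\begin{proof}
Dividing by $\sim_t$, we may assume that it is the identity on $Y$.
Number the points over each node, using numbers from $1$ to $K$.
Fix a node $x$.
For each pair of points over $x$ that have, for some agent, different successors over some proper descendant of $x$, choose one such descendant.
This gives a list of at most $K^2$ \emph{witnesses} of $x$, at distances from $1$ to $J$.

Let $F_x$ be the submodel of $Y$ on the points over $x$, identified with their numbers.
Add to it new atoms $(a, i, j)$, true at the points that have the $j$th point over the $i$th witness as an $a$-successor.
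A bisimulation on $F_x$ relates only points with the same successors over all proper descendants of $x$.
Its union with the identity is then a bisimulation on $Y$ over $t$.
So distinct points of $F_x$ are not bisimilar, and each is defined in $F_x$ by a modal formula.
Only finitely many models $F$ can occur as $F_x$, whatever $Y$ and $t$ are.
For each of them and each $j \leqslant K$, fix a formula $\varphi_{F, j}$ in negation normal form that defines the point $j$ in $F$, or $\bot$ if there is no such point.

We use auxiliary atoms with the following interpretation, where $0 \leqslant \ell \leqslant J$.
\begin{itemize}
\item $\at{sh}_F$ holds at $x$ iff $F_x = F$.
\item $\at{lev}_\ell$ holds at the nodes whose depth is $\ell$ modulo $J + 1$.
\item $\at{wit}_{\ell, i}$ holds at the $i$th witnesses of the nodes satisfying $\at{lev}_\ell$.
\item $\at{sel}_j$ holds at the root iff $u$ has the number $j$.
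\end{itemize}
Suppose that $x$ satisfies $\at{lev}_\ell$ and that $y \geqslant x$ is at distance at most $J$.
Then $x$ is the only node $x' \leqslant y$ within distance $J$ of $y$ that satisfies $\at{lev}_\ell$.
So $y$ satisfies $\at{lev}_\ell$ iff $y = x$, and $y$ satisfies $\at{wit}_{\ell, i}$ iff it is the $i$th witness of $x$.

Obtain $\varphi^\ell_{F, j}$ from $\varphi_{F, j}$ by relativizing its modalities to $\at{lev}_\ell$, and then replacing
\[
(a, i, j') \text{ with } \Diamond_a(\at{wit}_{\ell, i} \wedge Z_{j'}) , \qquad
\lnot (a, i, j') \text{ with } \Box_a \Bigl( \at{wit}_{\ell, i} \Rightarrow \bigvee_{j'' \neq j'} Z_{j''} \Bigr) .
\]
The system
\[
Z_j = \bigvee_{F, \ell} (\at{sh}_F \wedge \at{lev}_\ell \wedge \varphi^\ell_{F, j}) \qquad (1 \leqslant j \leqslant K)
\]
is positive in the $Z_j$ and does not depend on $Y$ or $t$.
Over $x$, its right-hand sides consult the $Z_j$ only over witnesses of $x$.
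By induction from the leaves, in any solution $Z_j$ is the set of points with the number $j$.
So we take $\theta = \bigvee_j (\at{sel}_j \wedge Z_j)$, with $(Z_j)_j$ the least solution.
\end{proof}

Write $[k] = \{ 1, \ldots, k \}$.
A \emph{color} consists of a map from $[k]$ to the subsets of $P$, a set of ``designated'' members of $[k]$, and a set of quadruples $(d, i, a, j) \in \{ 0, \ldots, J \} \times [k] \times A \times [k]$.
We code colors by auxiliary atoms, one for each bit of this information.
A coloring $c$ of a tree $t$ describes a $k$-small model $\dec(t, c)$ over $t$, on the set $t \times [k]$.
Its arrows are
\[
(x, i) \to_a (y, j) \iff x \leqslant y \text{ at a distance } d \leqslant J \text{, and } c(y) \text{ contains } (d, i, a, j) .
\]
The atoms of $(x, i)$ are those that $c(x)$ assigns to $i$.
The designated points are the $(x, i)$ with $x$ the root and $i$ designated in $c(x)$.
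Call $(t, c)$ \emph{correct} if $\dec(t, c) \simeq_t \Ub t$.

\begin{theorem}\label{thm:regular}
Every tree has a correct coloring, and the correct colored trees form a regular set.
\end{theorem}

\begin{proof}
For the first claim, number the points of $\Ub t$ over each node and record their atoms and arrows, as Theorem~\ref{thm:shape} allows.
Unused numbers give unreachable points.

For the second, take $\theta$ from Theorem~\ref{thm:test} for $K = 2k$, with its set $R$ of auxiliary atoms disjoint from the color atoms.
At the root, $\dec$ agrees with a programmed product update that reads the color atoms.
Its events are the pairs of a number $i$ and a subset of $P$, and its programs take $d \leqslant J$ steps and then test the color.
So, by Fact~\ref{fact:reduction} and the assumption on $U$, some $\beta \in \muML$ says at the root of a colored tree that $\theta$ holds at a designated point of $\Ub t$ iff it holds at a designated point of $\dec(t, c)$.
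Atoms of $\beta$ other than those of $P$, of $R$, and of the colors are irrelevant, and we replace them with $\bot$.

We claim that $(t, c)$ is correct iff all its $R$-expansions satisfy $\beta$.
Suppose it is correct, and let $f : t' \to t$ be an expansion.
By Theorem~\ref{thm:pullback},
\[
\dec(t', c \circ f) \cong f^\ast \dec(t, c) \simeq_{t'} f^\ast \Ub t \simeq_{t'} \Ub t' ,
\]
so $\beta$ holds under every interpretation of $R$ on $t'$.
Suppose instead that $(t, c)$ is not correct.
Then one of $\dec(t, c)$ and $\Ub t$ has a designated point $u$ that is $\sim_t$ to no designated point of the other.
Theorem~\ref{thm:test}, applied to their disjoint union and $u$, gives an interpretation of $R$ on $t$ that refutes $\beta$.
This proves the claim, and Fact~\ref{fact:types} gives regularity.
\end{proof}

\subsection{Transducers}\label{sec:transducers}

It will help to break programs into single steps.

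\begin{definition}
A \emph{transducer} $T$ has finite sets $E_0 \subseteq E \subseteq Q$ of designated events, events, and states.
It assigns
\begin{itemize}
\item to each state $q$ a set $\Pre(q)$ of trees;
\item to each event $e$ a set $\Post(e) \subseteq P$ and sets $\suc_a(e) \subseteq Q$ ($a \in A$);
\item to each state $q$ sets $\nxt_b(q) \subseteq Q$ ($b \in A$), which are empty if $q$ is an event.
\end{itemize}
The graph on $Q$ formed by all the $\nxt_b$ is required to be acyclic.
\end{definition}

For $S \subseteq Q$, put $\nxt_b(S) = \bigcup_{q \in S} \nxt_b(q)$ and $S|t = \{\, q \in S \mid t \in \Pre(q) \,\}$.
The \emph{yield} of $S$ on a tree $t$ with root $x$ is the following subset of $t \times E$:
\begin{equation}\label{eq:yield}
[S]_t = (\{ x \} \times (S \cap E)) \ \cup \bigcup_{b \in A} \ \bigcup_{x \to_b y} [\, \nxt_b(S)|t_y \,]_{t_y} .
\end{equation}
Observe that no precondition is tested at the root.
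The model $Tt$ over $t$ has the points $t \times E$.
The point $(x, e)$ has the atoms $\Post(e)$ and the $a$-successors $[\suc_a(e)]_{t_x}$, and the designated set is $[E_0|t]_t$.
The points over a subtree $t_y$ form a generated submodel, with the same arrows as $Tt_y$.

A transducer need not choose one correct coloring of a tree.
It can follow all the admissible choices at once, on separate copies of each subtree.

\begin{theorem}\label{thm:transducer}
There is a transducer $T$ with regular preconditions such that $Tt \simeq_t \Ub t$ for all trees $t$.
\end{theorem}

\begin{proof}
Fix a typing of colored trees that decides correctness, and let $\Delta$ be the set of their profiles.
A profile determines a root color, a type, and whether the tree is correct.
Write $\delta \to_b \delta'$ if the type determined by $\delta'$ is paired with $b$ in $\delta$.
Let $\Pre(\delta)$ be the set of uncolored trees that have a colored expansion of profile $\delta$.
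It is regular by Fact~\ref{fact:types}(ii).

For $t \in \Pre(\delta)$, define a colored tree $t^\delta$ recursively.
Its root has the atoms and the color given by $\delta$.
It has a $b$-subtree $s^{\delta'}$ for each $b$-subtree $s$ of $t$ and each $\delta'$ with $\delta \to_b \delta'$ and $s \in \Pre(\delta')$.
By induction on height, $t^\delta$ is an expansion of $t$ of profile $\delta$.
Indeed, only types listed in $\delta$ occur among its immediate subtrees.
And the immediate subtrees of any expansion witnessing $t \in \Pre(\delta)$ show that every listed type occurs and that every $s$ is used.

The events of $T$ are the pairs $(\delta, i) \in \Delta \times [k]$, with the atoms that the color of $\delta$ assigns to $i$.
Such an event is designated if $\delta$ is correct and $i$ is designated in its color.
The other states are the tuples $(\delta, d, i, a)$ with $0 \leqslant d < J$.
A state with first component $\delta$ has the precondition $\Pre(\delta)$.
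For $d \leqslant J$, let $L(\delta, d, i, a)$ consist of the events $(\delta, j)$ such that the color of $\delta$ contains $(d, i, a, j)$, together with the state $(\delta, d, i, a)$ if $d < J$.
Put
\[
\suc_a(\delta, i) = L(\delta, 0, i, a) , \qquad
\nxt_b(\delta, d, i, a) = \bigcup_{\delta \to_b \delta'} L(\delta', d + 1, i, a) .
\]
The counter $d$ ensures acyclicity.

Each node $z$ of $t^\delta$ is the root of some $(t_x)^{\delta'}$.
Send $(z, i)$ to $(x, (\delta', i))$.
This is a bounded morphism $\dec(t^\delta) \to Tt$ over $t$, because unfolding \eqref{eq:yield} from $\suc_a(\delta', i)$ follows exactly the paths of length at most $J$ from $z$ in $t^\delta$, and reads the color at their ends.
Hence $Tt$ is equivalent over $t$ to the disjoint union of the models $\dec(t^\delta)$ with $\delta$ correct and $t \in \Pre(\delta)$.
There is at least one such $\delta$, by Theorem~\ref{thm:regular}.
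For each of them, $\dec(t^\delta) \simeq_t \Ub t^\delta \simeq_t \Ub t$, by correctness and \eqref{eq:invariance}.
\end{proof}

\subsection{Modal Preconditions}\label{sec:modal}

The preconditions just obtained may look arbitrarily deep into a tree.
Reduction of $\ML$ bounds the depth that matters to each single formula, but it gives no bound that works uniformly at all nodes.
We obtain one by evaluating each precondition, not on the given tree, but on the richest tree that agrees with it to a fixed depth.

\begin{theorem}\label{thm:modal}
In Theorem~\ref{thm:transducer}, the preconditions can be taken to be defined by modal formulas over $P$.
\end{theorem}

\begin{proof}
Let $T$ be as in Theorem~\ref{thm:transducer}.

\emph{Step 1: A typing.}
For $S, S' \subseteq Q$ write $S \approx_t S'$ if $[S]_t \simeq_t [S']_t$ in $Tt$.
By \eqref{eq:yield}, this holds iff
\begin{enumerate}
\item[(a)] $\nxt_b(S)|s \approx_s \nxt_b(S')|s$ for each $b$ and each $b$-subtree $s$ of $t$, and
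\item[(b)] each event in either of $S$ and $S'$ is $B$-related to an event in the other,
\end{enumerate}
where $B$ is $\sim_t$ on the points over the root, identified with events.
In turn, $B$ is the largest symmetric relation on $E$ such that, whenever $e \mathrel{B} e'$, we have $\Post(e) = \Post(e')$ and each pair $\suc_a(e)$, $\suc_a(e')$ satisfies (a) and (b).
So, if $\tp_0$ is a typing that decides all preconditions, then $\tp(t) = (\tp_0(t), {\approx_t})$ is a typing as well.
From now on profiles refer to $\tp$, and ignore auxiliary atoms.
Both $S|t$ and $\approx_t$ depend only on $\pr(t)$.

For trees with the same atoms at the root, let $s + t$ be obtained by identifying their roots.
Its profile is the union of theirs (in the second component).
Let $s + b \cdot t$ be obtained by attaching an arbitrary tree $t$ to $s$ as a new $b$-subtree.

For each profile $\sigma$ of a tree, fix a tree $s_\sigma$ of that profile and give its nodes names.
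For $u \in Ts_\sigma$, take a modal formula that defines its class in $Ts_\sigma$, and relativize it to the points that satisfy some name.
Call the result $\chi_u$.
Suppose $t'$ arises from $s_\sigma$ by attaching unnamed subtrees at the root.
As \eqref{eq:yield} tests no precondition at the root, we have:
\begin{equation}\label{eq:restrict}
\parbox{0.82\textwidth}{The part of $Tt'$ over $s_\sigma$ has the same arrows as $Ts_\sigma$, the part of $[S]_{t'}$ over $s_\sigma$ is $[S]_{s_\sigma}$, and $\chi_u$ defines the same set in $Tt'$ as in $Ts_\sigma$.}
\end{equation}

\emph{Step 2: The new preconditions.}
Say that a tree $t$ with a valuation satisfies $\pos{S} \varphi$ if $\varphi$ holds at some point of $[S|t]_t$.
Let $\Lambda$ be a set of profiles.
Call $(S, \Lambda)$ \emph{tame} if, for each modal $\varphi$, there is $n$ such that any two trees with valuations that have profiles in $\Lambda$ and are $n$-bisimilar (for all atoms) agree on $\pos{S} \varphi$.
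Every $(E_0, \Lambda)$ is tame, since $U$ reduces $\ML$.
There are finitely many tame pairs and finitely many formulas $\chi_u$.
Fix one number $m$ that serves as $n$ for all of them.

The $m$-bisimilarity class (over $P$) of a tree $t$ is closed under $+$.
So the set $\Lambda_t$ of profiles of its members has a largest element.
Choose a member $t^+$ with this profile, depending only on the class.
Let $T'$ be $T$ with the preconditions
\[
\Pre'(q) = \{\, t \mid t^+ \in \Pre(q) \,\} .
\]
These are unions of $m$-bisimilarity classes, so they are defined by modal formulas.
We write $[S]'_t$ for yields in $T'$.
Call $(S, t)$ \emph{good} if $(S, \Lambda_t)$ is tame.

\emph{Step 3: If $(S, t)$ is good, then $S|t \approx_t S|t^+$.}
Let $\sigma = \pr(t)$.
Consider $s_\sigma + t$ and $s_\sigma + t^+$, with the nodes of $s_\sigma$ named and all other auxiliary atoms false.
They are $m$-bisimilar.
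Their profiles are $\pr(t)$ and $\pr(t^+)$, both in $\Lambda_t$.
So they agree on $\pos{S} \chi_u$ for every $u \in Ts_\sigma$.
By \eqref{eq:restrict}, $[S|t]_{s_\sigma}$ and $[S|t^+]_{s_\sigma}$ meet the same classes.
This is the claim, because $s_\sigma$ and $t$ have the same profile.

\emph{Step 4: Goodness passes to subtrees.}
Let $(S, t)$ be good.
Let $\mathcal{S}$ be the least family of sets that contains $S|t^+$ and contains every $\suc_a(e)$ for which $e$ is an event in one of its members.
We claim that $(\nxt_b(S'), t_y)$ is good for each $S' \in \mathcal{S}$ and each $b$-subtree $t_y$ of $t$.

Now let $\sigma = \pr(t^+)$.
If $s$ is $m$-bisimilar to $t_y$, then $t + b \cdot s$ is $m$-bisimilar to $t$, so $(b, \tp(s))$ occurs in $\sigma$.
Since profiles determine types, it follows that $\hat s = s_\sigma + b \cdot s$ has the profile $\sigma$ for \emph{every} tree $s$ with profile in $\Lambda_{t_y}$.

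Take such an $s$, a valuation on it, and a modal $\varphi$.
Rename the names if necessary so that they do not occur in $\varphi$, and take one more fresh atom $\at{new}$.
On $\hat s$, let the names name the nodes of $s_\sigma$, let $\at{new}$ hold exactly on $s$, and let the other auxiliary atoms be as given on $s$ and false elsewhere.
Then $s$ satisfies $\pos{\nxt_b(S')} \varphi$ iff some point of $[S']_{\hat s}$ satisfies $\at{new} \wedge \varphi$.
This in turn holds iff $\hat s$ satisfies
\[
\begin{cases}
\pos{S}(\at{new} \wedge \varphi) & \text{if } S' = S|t^+ , \\
\pos{S} \Diamond^{\leqslant |E|}(\chi_u \wedge \Diamond_a(\at{new} \wedge \varphi)) & \text{if } S' = \suc_a(e) ,
\end{cases}
\]
where $e$ is an event in a member of $\mathcal{S}$, and $u$ is the point with event $e$ over the root.
The first case holds since $S|\hat s = S|t^+$.
In the second, the definition of $\mathcal{S}$ gives a path of length at most $|E|$ from $[S|t^+]_{\hat s}$ to $u$, through points over the root.
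Conversely, any point satisfying $\chi_u$ lies over the root and is bisimilar to $u$ over $s_\sigma$, by \eqref{eq:restrict}.
It is then bisimilar to $u$ over $\hat s$, because $\hat s$ and $s_\sigma$ have the same profile.

The operation $s \mapsto \hat s$ preserves $n$-bisimilarity for each $n$, and $\sigma \in \Lambda_t$.
So the tameness of $(S, \Lambda_t)$, applied to the displayed formula, gives that of $(\nxt_b(S'), \Lambda_{t_y})$.

\emph{Step 5: If $(S, t)$ is good, then $[S|t^+]'_t \simeq_t [S|t]_t$.}
We use induction on the height of $t$.
By Step 4 and the induction hypothesis, for each $S' \in \mathcal{S}$ the parts of $[S']'_t$ and $[S']_t$ that are not over the root are equivalent.
Their parts over the root $x$ are both $\{ x \} \times (S' \cap E)$.
So we get a bisimulation over $t$ between $T't$ and $Tt$ if we add to $\sim_t$ the pairs $((x, e), (x, e))$ with $e$ an event in a member of $\mathcal{S}$.
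Hence $[S|t^+]'_t \simeq_t [S|t^+]_t$, and Step 3 completes the induction.

Taking $S = E_0$ gives $T't \simeq_t Tt$.
\end{proof}

It remains to reassemble the steps into programs, and to pass from trees to all models.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be as in Theorem~\ref{thm:modal}, with its preconditions written as formulas.
For events $e$ and $e'$, let $\alpha_a(e, e')$ be the union of the programs
\[
b_1 \, ; \, ?\Pre(q_1) \, ; \cdots ; \, b_d \, ; \, ?\Pre(q_d)
\]
over all sequences with $q_0 \in \suc_a(e)$, $q_i \in \nxt_{b_i}(q_{i - 1})$, and $q_d = e'$.
For $d = 0$ the program is $?\top$.
The union is finite by acyclicity.
In the event model, give all these events the precondition $\top$ and leave them undesignated.
For each $e \in E_0$, add a designated copy of $e$ with the precondition $\Pre(e)$, the same atoms and outgoing programs, and no incoming arrows.
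Call the result $E'$.

By construction, $\pos{U} \varphi$ and $\pos{E'} \varphi$ agree at the root of every tree, under every valuation.
For modal $\varphi$, both are equivalent to modal formulas.
Every pointed model with a valuation is $n$-bisimilar to a tree, for each $n$, so the two agree everywhere.
By Fact~\ref{fact:hm}, $U$ is equivalent to product update with $E'$.

Suppose that $U$ has perfect recall.
As $Tt \simeq_t \Ub t$, every $a$-arrow from a reachable point of $Tt$ lies over an $a$-arrow of $t$.
So it comes from a sequence with $d = 1$ and $b_1 = a$.
Make $E$ an ordinary event model, with $E_0$, $\Pre$, and $\Post$ as in $T$, and with $e \to_a e'$ iff $e' \in \nxt_a(\suc_a(e))$.
The designated points over the root generate the same submodel in $t \otimes E$ as in $Tt$, and we conclude as before.
\end{proof}

\section{Applications and Limits}\label{sec:applications}

This section draws three consequences from Theorem~\ref{thm:main}, and then shows that each of its hypotheses is needed.

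\subsection{Transfer of Reduction}

Facts~\ref{fact:hm} and~\ref{fact:reduction} immediately give

\begin{corollary}
Up to equivalence, only countably many linear updates reduce both $\ML$ and $\muML$.
Each of them also reduces $\PDL$.
Each has computable reducts, given by finitely many compositional reduction axioms for modalities $\pos{e}$ with $\pos{U} \varphi \equiv \bigvee_{e \in E_0} \pos{e} \varphi$, and by simultaneous fixed points in the case of $\muML$.
\end{corollary}

Reduction also transfers to the first order.
Regard the atoms in $P$ as $0$-ary relation symbols.
If $U$ has perfect recall and makes no factual change, then any Kripke-sheaf model over $X$ can be pulled back along $p_X$, as in Section 4.3 of \cite{kis17}.
This interprets $\pos{U}$ on first-order modal formulas in context.

\begin{corollary}
Let $U$ be a linear update with perfect recall and without factual change.
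If $U$ reduces $\ML$ and $\muML$, then its pullback update reduces first-order modal logic on Kripke-sheaf models over finite frames.
\end{corollary}

\begin{proof}
Take an ordinary event model $E$ from Theorem~\ref{thm:main}.
Its postconditions change nothing at reachable points, and can be dropped.
Let $u \in UX$ and $u' \in X \otimes E$ be bisimilar over $X$, and let $\bar d$ be a tuple of individuals of the world below them.
Then $(\bar d, u)$ and $(\bar d, u')$ satisfy the same formulas in the two pullbacks, by induction on formulas.
Indeed, they have the same individuals and atomic facts, and $(\bar d, u) \to_a (\bar d', v)$ holds iff $\bar d \to_a \bar d'$ and $u \to_a v$.
So the first-order reduction axioms of \cite{kis17} for $E$ eliminate $\pos{U}$.
\end{proof}

The theorem also tells us when preconditions that use fixed points, such as common knowledge, can be dispensed with.

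\begin{corollary}
It is decidable whether a finite ordinary event model with preconditions in $\muML$ is equivalent to one with preconditions in $\ML$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the answer for $E$ is negative iff $\pos{E} \varphi$ is not modally definable for some modal $\varphi$.
Modal definability of formulas of $\muML$ is decidable \cite{ott99}, and it is the same over finite models by the finite model property.
So the negative instances are recursively enumerable.

So are the positive ones, since the equivalence of $E$ with a given $E'$ is decidable.
To see this, let $M(S, S')$ say that each $e \in S$ whose precondition holds has an $e' \in S'$ whose precondition holds with $Z_{e, e'}$, and conversely.
Bisimilarity over $X$ is given by the greatest solution of $Z_{e, e'} = \bigwedge_a \Box_a M(\{ d \mid e \to_a d \}, \{ d' \mid e' \to_a d' \})$, with $Z_{e, e'} = \bot$ when $\Post(e) \neq \Post(e')$.
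Equivalence is the validity of $M(E_0, E'_0)$.
\end{proof}

\subsection{Three Families of Counterexamples}

There are countably many programmed event models.
So each of the following families shows that a weakening of Theorem~\ref{thm:main} fails.

\begin{theorem}\label{thm:sharp}
Let there be one agent, and let $P = \{ \at{r} \}$.
There are continuum many pairwise inequivalent updates of each of the following kinds.
\begin{enumerate}
\item[(i)] Linear updates with perfect recall that reduce $\ML$ and $\PDL$.
\item[(ii)] Linear updates that reduce $\muML$.
\item[(iii)] Updates with perfect recall that reduce $\ML$ and $\muML$ and satisfy $|UX| \leqslant g(|X|) \cdot |X|$, for any given nondecreasing unbounded $g : \mathbb{N} \to \mathbb{N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
None of the updates below makes a factual change.

(i) Take events $e_1$, $e_2$, $e_3$ with the preconditions $\top$, $\top$, $\at{r}$ and the arrows $e_1 \to e_1, e_2, e_3$ and $e_2 \to e_1$.
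Let $d(x) \leqslant \infty$ be the length of a shortest path from $x$ to an $\at{r}$-world.
For a set $N$ of positive integers, let $U_N X$ be $X \otimes E$ with one designated point over each $x$.
This point is $(x, e_1)$ if $d(x) \in N$, and $(x, e_2)$ otherwise.

Consider a path $x_n \to \cdots \to x_0 \to x_{-1}$ with $\at{r}$ true just at $x_0$.
Then $(x_1, e_1)$ has a successor without successors, and $(x_1, e_2)$ has no such successor.
Further, $(x_{i + 1}, e_1)$ has the successor $(x_i, e_2)$, whereas $(x_{i + 1}, e_2)$ has only $(x_i, e_1)$.
By induction $(x_n, e_1) \not\sim_X (x_n, e_2)$ for $n \geqslant 1$.
So the $U_N$ are pairwise inequivalent.

To prove reduction we use nested simulations \cite{gv92}.
Fix $X$ and a valuation.
Let $\preceq_0$ be the total relation on $X \otimes E$.
Let $\preceq_{j + 1}$ be the largest simulation that relates only points with the same atoms and is contained in the converse of $\preceq_j$.
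Let $L_0 = \{ \top, \bot \}$.
Generate $L_{j + 1}$ from literals and negations of formulas of $L_j$, using $\wedge$, $\vee$, and diamonds of $\PDL$ programs with tests in $L_{j + 1}$.
Every $\PDL$ formula is equivalent to one in some $L_j$, and by induction formulas of $L_j$ are preserved along $\preceq_j$.

If $d(x) > j$, then $\preceq_j$ relates $(x, e_1)$ and $(x, e_2)$ in both directions.
This is trivial for $j = 0$.
For the induction step, take the identity together with
\[
\{\, ((x, e_2), (x, e_1)) \mid d(x) > j \,\} \ \cup \ \{\, ((x, e_1), (x, e_2)) \mid d(x) > j + 1 \,\} .
\]
This is a simulation, and it is contained in the converse of $\preceq_j$.
Hence, for $\varphi \in L_j$,
\[
\pos{U_N} \varphi \equiv (\gamma \wedge \pos{e_1} \varphi) \vee (\lnot \gamma \wedge \pos{e_2} \varphi) ,
\]
where $\gamma$ is a modal formula saying that $d(x) \in N \cap \{ 1, \ldots, j \}$.
Fact~\ref{fact:reduction} now gives reducts in $\ML$ and in $\PDL$.

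(ii) Let $U^+_N X$ be $U_N X$ with its relation transitively closed, keeping designated points only over the worlds that satisfy $\mu Z . \Box Z$.
These points generate transitive models without infinite paths.
On such models each $\varphi \in \muML$ is equivalent to a modal formula \cite{ben06,vis05}, and hence to a $\PDL$ formula $\varphi^+$ evaluated in $U_N X$.
So $\pos{U^+_N} \varphi \equiv (\mu Z . \Box Z) \wedge \pos{U_N} \varphi^+$, which is expressible in $\muML$ by (i).
The paths above still separate these updates, because the closure adds no arrow from a point over $x_{i + 1}$ to a point over $x_i$.

(iii) We build a frame in finite stages.
Start with a set $B_0$ of three nodes forming a path, and with $C_0 = \varnothing$.
At stage $n \geqslant 1$ do the following.
\begin{itemize}
\item For each nonempty $S \subseteq B_{n - 1}$, add a node $z_S$ whose set of successors is $S$.
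Let $C_n$ consist of $C_{n - 1}$ and the new nodes with $|S| \leqslant n$.
Let $H_n$ consist of those with $|S| > n$.
\item Add $v_n$ with the successors $C_n \cup \{ w_n \}$, and $w_n$ with the single successor $v_n$.
\item For each $z \in H_n$, add $v_{n, z}$ with the successors $C_n \cup \{ w_n, z \}$.
These nodes form $B_n$.
\end{itemize}
Let $F_n$ be the frame after stage $n$.

Suppose that $B_{n - 1}$ consists of at least $n + 2$ pairwise non-bisimilar nodes, as $B_0$ does.
Then $H_n$ consists of at least $n + 3$ such nodes.
None of them is bisimilar to a member of $C_n \cup \{ w_n \}$, as those have at most $n$ successors.
So the supposition passes to $B_n$.
It follows that the largest number of pairwise non-bisimilar successors of a successor of $v_n$ is exactly $n$.
Hence the $v_n$ are pairwise non-bisimilar.

Regard the nodes as events with the precondition $\top$.
We claim that, for each $\varphi \in \muML$, the formulas $\pos{v_n} \varphi$ are eventually all equivalent.
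Let $\Sigma$ be the Fischer--Ladner closure of a guarded form of $\varphi$, closed under single negations, and let $n \geqslant |\Sigma|$.
The formulas of $\Sigma$ true at a point are determined by its atoms and by which formulas of $\Sigma$ are true at some successor.
Work in $X \otimes F_{n + 1}$, under any valuation.

Given $x$ and $z_S \in H_n$, keep one member of $S$ for each formula of $\Sigma$ that holds at a successor of $(x, z_S)$.
This gives $z_{S'} \in C_n$ such that $(x, z_{S'})$ and $(x, z_S)$ agree on $\Sigma$.
Therefore $(x, v_{n, z})$ and $(x, v_n)$ agree on $\Sigma$ for all $x$ and all $z \in H_n$.
Consequently so do $(x, z_S)$ and $(x, w_n)$, for all nonempty $S \subseteq B_n$.

Now redirect to $w_n$ all arrows $v_{n + 1} \to z_S$ with $S \subseteq B_n$.
This preserves the truth of the formulas in $\Sigma$.
For the old and new targets lie in the generated submodel that omits $v_{n + 1}$, $w_{n + 1}$, and $B_{n + 1}$, and a play of the evaluation game that enters this submodel is decided by the truth of a formula of $\Sigma$ at the point of entry.
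After the redirection, $v_{n + 1}$ and $w_{n + 1}$ are bisimilar to $v_n$ and $w_n$.
So $\pos{v_{n + 1}} \varphi \equiv \pos{v_n} \varphi$, proving the claim.

The formulas $\eta_h = \bigwedge_{j < h} \Diamond(\Diamond^j \top \wedge \Box^{j + 1} \bot)$ grow stronger with $h$, and any model of $\eta_h$ has at least $h$ worlds.
Choose $h_1 < h_2 < \cdots$ with $g(h_n) \geqslant |F_n|$.
Let $UX = X \otimes F_n$ for the largest $n$ with $h_n \leqslant |X|$, and let $UX$ be empty if there is none.
Designate the points $(x, v_i)$ such that $x$ satisfies $\eta_{h_i}$.
The size bound holds, and
\[
\pos{U} \varphi \equiv \bigvee_i (\eta_{h_i} \wedge \pos{v_i} \varphi) .
\]
By the claim, finitely many disjuncts suffice, so $U$ reduces $\ML$ and $\muML$.

Finally, let $x$ be a reflexive world that satisfies $\eta_h$ but not $\eta_{h + 1}$.
A bisimulation over $X$ restricts, over $x$, to a bisimulation of the frame.
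So the number of classes of designated points over $x$ is the number of $i$ with $h_i \leqslant h$.
Distinct sequences $(h_i)$ therefore give inequivalent updates, and there are continuum many such sequences.
\end{proof}

\section{Connections to Earlier Approaches}\label{sec:connections}

Several earlier results explain why product update has the form it has.
This section describes how they relate to Theorem~\ref{thm:main}.

Baltag and Moss \cite{bm04} defined updates as arbitrary operations on models with a transition relation, and proposed event models as the means of representing epistemic actions; see also \cite{bms22}.
Definition~\ref{def:update} is a variant of their notion, built around the projection that is central in \cite{kis17}.
The representation theorem of van Benthem, Gerbrandy, Hoshi, and Pacuit \cite{bghp09} characterizes the temporal models generated by product update, using perfect recall, no miracles, and bisimulation invariance.
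There the events are part of the given data, and the event models are found for one temporal model at a time.
Here no events are given, and one finite event model has to work for all inputs.
Correspondence arguments such as those of \cite{ben07} show that a particular list of reduction axioms determines a particular update.
We assume only that reducts exist.

Van Benthem's safety theorem \cite{ben98} identifies the star-free programs with the bisimulation-safe operations among those definable in first-order logic.
This makes it natural that the same programs appear in Theorem~\ref{thm:main}, but for us definability is a conclusion.
Klein and Rendsvig \cite{kr17} showed that a class of product updates acts continuously on the Stone space of modal theories.
Reduction of $\ML$ is a continuity condition of this kind, and Theorem~\ref{thm:sharp}(i) shows that it does not force a finite event model, even with linear size and perfect recall.

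In method, the nearest results belong to the theory of transducers.
Ginsburg and Rose \cite{gr66} characterized sequential functions on words by conditions that include bounded growth and the preservation of regular sets under inverse image.
Our maps $p_X$ are ``origin information'' in the sense of Boja\'nczyk \cite{boj14}, who gave a Myhill--Nerode theorem for string transducers with origins.
The transducers of Subsection~\ref{sec:transducers} are modeled on top-down tree transducers with regular look-ahead \cite{eng77}.
Linear size increase is the condition under which Engelfriet and Maneth \cite{em03} showed macro tree translations to be definable in monadic second-order logic.
Colcombet and L\"oding \cite{cl04} related such definable transformations, when they preserve bisimilarity of deterministic graphs, to top-down transducers.
These last two results start from a finitely presented transformation.
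Lastly, the use of trees with many copies of each subtree comes from the work of Janin and Walukiewicz \cite{jw96}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that, among linear updates of finite Kripke models, those that reduce both modal logic and the $\mu$-calculus are exactly the programmed product updates, up to equivalence.
With perfect recall they are exactly the ordinary product updates.
The theorem fails if either logic is omitted or if the constant in the size bound is replaced by any nondecreasing unbounded function.

Two restrictions suggest further work.
First, we have assumed that the update is defined, and admits reduction, on all finite Kripke models.
The proof uses trees, and it does not cover updates given only on $\mathbf{S5}$ models.
The statement about perfect recall would have to change there, since replacing an agent's relation with the identity is monotone on reflexive models and admits reduction.
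Second, our first-order corollary concerns updates that read only propositional structure.
An update of Kripke sheaves may also compare individuals across worlds, and we do not know whether reduction forces a finite description in that generality.

\end{document}
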